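# Least squares with an ℓ₁ penalty on an arbitrary design: the worst-case gap to the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed design regression with $N(0,\sigma^2)$ errors, let $R$ be the minimax prediction risk over an $\ell_1$-ball generated by $M\ge16$ arbitrary functions. We prove that the Lasso, constrained to this ball or suitably tuned, has maximal risk at most $CR\log\log M$ on the ball whenever $R\ge\sigma^2\log M/n$. There is no condition on the design. The factor $\log\log M$ cannot be reduced: for some designs it is incurred at every value of the tuning parameter. For smaller $R$ the bound has a second term, which is also necessary. The proof rests on a bound for the localized Gaussian width of a polytope in terms of its entropy at a single scale. A penalty on the smoothing parameter gives adaptation to the radius of the ball. The same device shows that a Sobolev penalty can select the number of derivatives without loss in rate.

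## 1. Introduction

We observe
$$Y_i=g_0(z_i)+W_i,\qquad i=1,\dots,n,$$
with fixed design points $z_i$, centered errors $W_i$ and an unknown function $g_0$. A function is identified with its vector of values at the design points. We write $(f,g)=\frac1n\sum_i f(z_i)g(z_i)$ and $\|g\|^2=(g,g)$.

Let $\psi_1,\dots,\psi_M$ be any functions, with $M\ge16$. Put
$$I(g)=\min\Big\{\sum_j|\alpha_j|:\ g=\sum_j\alpha_j\psi_j\Big\},\qquad \mathcal G_t=\{g: I(g)\le t\}.$$
The Lasso (Tibshirani (1996)) is
$$\hat g_\lambda=\arg\min_g\{\|Y-g\|^2+2\lambda I(g)\},\tag{1.1}$$
where $g$ ranges over the span of the $\psi_j$.

Van de Geer (2001) derives rates for penalized least squares from an entropy integral. She observes that for the $\ell_1$ penalty this integral produces superfluous logarithms, even for orthonormal $\psi_j$, and raises the question whether entropy is the right tool there. More than logarithms is at stake. The minimax risk over a convex class is determined by its entropy at *one* scale (Birgé (1983), Neykov (2023)). Least squares also responds to all finer scales, and can therefore miss the minimax risk by a power of $n$ (Birgé and Massart (1993), Chatterjee (2014)).

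We show that for the $\ell_1$ penalty the finer scales cost at most a factor $\log\log M$, whatever the design, once the minimax risk exceeds $\sigma^2\log M/n$. We also show that they can cost this much.

Minimax rates over $\ell_1$-balls are known under conditions on the design (Raskutti, Wainwright and Yu (2011)). Correlated designs can allow much faster rates. Upper bounds that reflect this are given by van de Geer and Lederer (2013) and Dalalyan, Hebiri and Lederer (2017). Bellec (2019) bounds the localized width of a convex hull, with a matching lower bound under a restricted isometry condition. The closest result for arbitrary designs that we know is that of Zhang (2013). He constructs a different estimator, using a subspace chosen through Kolmogorov widths, which is within a factor $\log M$ of the minimax risk. On the geometric side, our starting point is Milman and Szarek (2000), who bound the width of a convex hull by one covering number, up to logarithmic factors.

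Section 2 contains the entropy inequality (Theorem 2.1) and the risk bound (Theorem 2.2). Section 3 treats adaptation and other penalties, and gives the designs for which the bound is attained. Section 4 is a discussion.

Let $Z$ be a standard Gaussian vector for the inner product $(\cdot,\cdot)$, so that $(Z,g)$ is $N(0,\|g\|^2)$. Put $\sigma_n=\sigma/\sqrt n$. Independent $N(0,\sigma^2)$ errors have the law of $\sigma_nZ$. In all upper bounds we assume only that
$$\mathbf E\varphi(W)\le\mathbf E\varphi(\sigma_nZ)\quad\text{for all convex }\varphi:\mathbf R^n\to[0,\infty).\tag{1.2}$$

Independent centered errors with $\mathbf Ee^{W_i^2/K^2}\le2$ satisfy (1.2) with $\sigma=5K$. By independence it suffices to check one coordinate. Let $\xi_1,\xi_2$ be standard normal and $\epsilon$ a random sign, all independent. Then $|W_i|$ is stochastically smaller than $V=K(\sqrt{\log2}+(|\xi_1|+|\xi_2|)/\sqrt2)$, and symmetrization gives $\mathbf E\varphi(W_i)\le\mathbf E\varphi(2\epsilon V)$. In the convex order, $\epsilon$ is dominated by $\sqrt{\pi/2}\,\xi_1$. Hence $2\epsilon V$ is dominated by $2K(\sqrt{(\pi/2)\log 2}+\sqrt2)\xi_1$, and this coefficient is less than $5K$.

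The letters $c,C$ denote positive universal constants, which may change from line to line. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $B(r)=B(0,r)$.

**Definition.** *The entropy $H(u,T)$ is the logarithm of the least number of balls of radius $u$, with arbitrary centers, that cover $T$. The local entropy and the width of $T$ are*
$$H_{\rm loc}(\delta,T)=\sup_xH(\delta,T\cap B(x,2\delta)),\qquad w(T)=\mathbf E\sup_{x\in T}(Z,x).$$

We use the following standard facts (see Ledoux and Talagrand (1991)).

* If $T\subset B(r)$ is finite, then $w(T)\le r\sqrt{2\log|T|}$.
* Sudakov's inequality: $H(u,T)\le Cw(T)^2/u^2$.
* Dudley's chaining, stopped at scale one: if $0\in T\subset B(r)$ and $r\ge1$, then
$$w(T)\le C\int_1^rH^{1/2}(u,T)\,du+w\big((T-T)\cap B(8)\big).\tag{1.3}$$
* A 1-Lipschitz function of $Z$ has variance at most 1. It exceeds its mean by $u$ with probability at most $e^{-u^2/2}$, and a median by $u$ with probability at most $\mathbf P(\xi_1>u)$.

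Let $R(\mathcal G)=\inf_{\tilde g}\sup_{g_0\in\mathcal G}\mathbf E\|\tilde g-g_0\|^2$ be the minimax risk under $N(0,\sigma^2)$ errors, and let $\bar R(\mathcal G)=R(\mathcal G)+\sigma_n^2$. We recall the classical link with entropy.

**Theorem 1.1.** *For every class $\mathcal G$, with $\bar R=\bar R(\mathcal G)$, one has $H_{\rm loc}(4\sqrt{\bar R},\mathcal G)\le66\bar R/\sigma_n^2$.*

**Proof.** Take $\sigma_n=1$ and $\delta=4\sqrt{\bar R}$. If $\mathcal G\cap B(x,2\delta)$ has $\delta$-entropy $\log N>0$, it contains $N$ points more than $\delta$ apart. Fano's inequality gives
$$R(\mathcal G)\ge\frac{\delta^2}4\Big(1-\frac{2\delta^2+\log2}{\log N}\Big).$$
If $\log N>66\bar R$, the right side exceeds $2\bar R$, which is impossible. □

## 2. Least squares over a convex hull

Throughout, $L=\log\log M$. Note that $L\ge1$.

**Theorem 2.1.** *Let $T$ be the convex hull of $\pm a_1,\dots,\pm a_M$ in a Euclidean space. Suppose that $H_{\rm loc}(\delta,T)\le k$ for some $\delta>0$ and $k\ge1$. Then for all $r>0$,*
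$$w(T\cap B(r))\le C\Big\{r\sqrt{kL}+\delta\big(L\sqrt k+\sqrt{\log M}\big)\Big\}.\tag{2.1}$$

Neither the dimension nor the lengths of the $a_j$ appear in this bound. For symmetric convex $T$, Sudakov's inequality gives $w(T\cap B(\delta))\ge c\delta H_{\rm loc}^{1/2}(\delta,T)$. Thus (2.1) with $r=\delta$ reverses Sudakov's inequality at each scale, up to the factor $L$ and the term $\delta\sqrt{\log M}$.

To state the statistical consequence, define
$$\Delta(\mathcal G)=\bar R(\mathcal G)\log\log M+\sigma_n\sqrt{\bar R(\mathcal G)\log M}.\tag{2.2}$$

**Theorem 2.2.** *Assume (1.2). The following holds for every design, all $\psi_1,\dots,\psi_M$ and every $g_0$.*

*(a) The least squares estimator $\hat g$ over the convex hull $\mathcal G$ of $\psi_1,\dots,\psi_M$ satisfies*
$$\mathbf E\|\hat g-g_0\|^2\le\min_{g\in\mathcal G}\|g-g_0\|^2+C\Delta(\mathcal G).$$
*The same is true for $\mathcal G=\mathcal G_t$.*

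*(b) There is a universal $c_1$ such that for $t>0$ and $\lambda\ge c_1\Delta(\mathcal G_t)/t$,*
$$\mathbf E\|\hat g_\lambda-g_0\|^2\le\inf_g\{\|g-g_0\|^2+4\lambda I(g)\}+C\Delta(\mathcal G_t).$$

If $R(\mathcal G_t)\ge\sigma^2\log M/n$, then $\Delta(\mathcal G_t)\le CR(\mathcal G_t)\log\log M$. In that case the constrained estimator, and the Lasso with $\lambda=c_1\Delta(\mathcal G_t)/t$, are minimax over $\mathcal G_t$ up to a factor $C\log\log M$. If only $R(\mathcal G_t)\ge\sigma^2/n$, the factor is still at most $C\sqrt{\log M}$.

The proof of Theorem 2.1 takes four lemmas. The first collects properties of local entropy.

**Lemma 2.3.** *Let $T$ be bounded and convex.*

*(a) $H_{\rm loc}(\delta,T)$ is non-increasing in $\delta$, and for $r\ge\delta$,*
$$H(\delta,T\cap B(x,r))\le\lceil\log_2(r/\delta)\rceil H_{\rm loc}(\delta,T).$$

*(b) If $A$ is linear with operator norm at most 1, then $H_{\rm loc}(4\delta,AT)\le5H_{\rm loc}(\delta,T)$.*

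*(c) $H_{\rm loc}(8\delta,\frac12(T-T))\le20H_{\rm loc}(\delta,T)$.*

**Proof.** (a) A homothety with ratio $t\le1$ and center in $T$ maps $T\cap B(x,2\delta)$ into a set $T\cap B(x',2t\delta)$. This gives the monotonicity. The inequality follows by halving the radius repeatedly.

(b) Rescale so that $4\delta=1$. Fix $x$ such that the convex set $T_1=\{y\in T:Ay\in B(x,2)\}$ is non-empty. Choose $y_1,\dots,y_N\in T_1$ whose images are more than 1 apart, with $\log N\ge H(1,AT_1)$. Let $X$ be a maximal subset of $T_1$ whose points are more than 5 apart.

The $N|X|$ points $(9y_i+u)/10$, $u\in X$, lie in $T_1$ and are more than $1/2$ apart. For equal indices $i$ this follows from the choice of $X$. For different indices, their images are more than $9/10-4/10$ apart. Since the balls of radius 5 around $X$ cover $T_1$, part (a) gives
$$\log N+\log|X|\le H(\tfrac14,T_1)\le\log|X|+5H_{\rm loc}(\tfrac14,T).$$

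(c) Covering each factor separately gives $H_{\rm loc}(2\delta,T\times T)\le4H_{\rm loc}(\delta,T)$. Apply (b) to the map $(x,y)\mapsto(x-y)/2$. □

The next lemma alternates random averaging, as in Maurey's argument (Pisier (1981)), with rounding to a net. We take this idea from Milman and Szarek (2000).

**Lemma 2.4.** *Let $T$ be the convex hull of a finite set $S\subset B(D)$. Suppose that $\log|S|\le h$ and $H(1,T)\le\kappa$, where $h,\kappa\ge1$. Then*
$$w(T\cap B(r))\le C\Big\{\sqrt h+\sqrt\kappa\,\big(r+\log(e+D^2h/\kappa)\big)\Big\}.$$

**Proof.** There are a set $\mathcal N\subset T$ with $|\mathcal N|\le e^\kappa$ and a map $\pi:T\to\mathcal N$ with $\|y-\pi(y)\|\le2$. Let $m=\lceil\kappa/h\rceil$. Let $V_0$ consist of the vectors $y-\pi(y)$, where $y$ is an average of $m$ elements of $S$. Define $V_1$ in the same way from averages of two elements of $\mathcal N$. Both sets lie in $B(2)$, and $|V_0|\le e^{\kappa+h}$, $|V_1|\le e^{2\kappa}$.

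Fix $x\in T\cap B(r)$. Let $X_0$ be the average of $m$ independent random elements of $S$ with mean $x$. Define recursively
$$U_j=\pi(X_j),\qquad X_{j+1}=\tfrac12(U_j+U_j'),$$
where $U_j'$ is an independent copy of $U_j$. With ${\rm sd}(X)^2=\mathbf E\|X-\mathbf EX\|^2$, we have
$${\rm sd}(X_0)\le D/\sqrt m,\qquad{\rm sd}(U_j)\le{\rm sd}(X_j)+2,\qquad{\rm sd}(X_{j+1})={\rm sd}(U_j)/\sqrt2.$$
Let $J\ge0$ be the least integer with $2^J\ge D^2/m$. Then ${\rm sd}(U_J)\le8$. Since $\mathbf EX_{j+1}=\mathbf EU_j$,
$$x=\mathbf EU_J+\sum_{j=0}^J\mathbf E(X_j-U_j).$$
In particular $\mathbf E\|U_J\|\le r+2J+10$. So for every vector $z$,
$$(z,x)\le(r+2J+10)\max_{u\in\mathcal N\setminus\{0\}}\frac{|(z,u)|}{\|u\|}+\max_{v\in V_0}(z,v)+J\max_{v\in V_1}(z,v).$$
The right side does not depend on $x$. Put $z=Z$, take expectations, and use $J\le C\log(e+D^2h/\kappa)$. □

Lemma 2.4 needs a bound on the radius and on the global entropy, whereas the minimax risk controls only the local entropy. We obtain both bounds by projecting out a subspace. The next lemma is one step of this reduction. It adapts the use of trace duality and of the Ornstein–Uhlenbeck semigroup in Banach space theory (see Pisier (1989)).

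**Lemma 2.5.** *Let $T$ be compact, convex and symmetric, with $H_{\rm loc}(1,T)\le k$ and $k\ge1$. For each $\rho\ge16$ there is an orthogonal projection $Q$ such that*
$$\dim\ker Q\le Ck,\qquad H\big(\rho^{3/4},Q(T\cap B(\rho))\big)\le Ck\rho^{-1/2}.$$

**Proof.** By Lemma 2.3(a), $T\cap B(\rho)$ contains a 2-net $\mathcal N$ with $\log|\mathcal N|\le Ck\log\rho$. Let $T'$ be the convex hull of $\mathcal N\cup(-\mathcal N)$. It is a subset of $T\cap B(\rho)$.

Lemma 2.4, with $h=\kappa=Ck\log\rho$ and $D=\rho$, gives
$$w(T'\cap B(4))\le C\sqrt k\,(\log\rho)^{3/2}.$$
Put $r=\rho^{1/4}$. By (1.3) and Lemma 2.3(a),
$$w(T'\cap B(r))\le Cr\sqrt k+2w(T'\cap B(4))\le Cr\sqrt k.$$
Let $F=\sup_{x\in T'\cap B(r)}(Z,x)$. Its variance is at most $r^2$, so $\mathbf EF^2\le Ckr^2$. Every $x\in T'$ satisfies $(Z,x)\le F(1+\|x\|/r)$. Hence, for every measurable map $\phi$ with values in $T'$,
$$\mathbf E(Z,\phi(Z))\le C\sqrt k\,\Big(r+\big(\mathbf E\|\phi(Z)\|^2\big)^{1/2}\Big).\tag{2.3}$$

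Work in orthonormal coordinates, and write $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal L$ be the closure of the set of matrices $\Lambda_\phi=\mathbf E\phi(Z)Z^\top$. This set is convex and contains 0. We claim that
$${\rm tr}\,\Lambda\le C\sqrt k\,(\|\Lambda\|_F+\sqrt\rho),\qquad\Lambda\in\mathcal L.\tag{2.4}$$

It suffices to consider $\Lambda=\Lambda_\phi$ with $\phi$ odd, since the odd part of $\phi$ takes values in $T'$ and has the same matrix. For $0<t<1$, the map
$$\phi_t(z)=\mathbf E\phi\big(tz+\sqrt{1-t^2}\,Z\big)$$
again takes values in $T'$. This operation multiplies the Hermite component of degree $j$ by $t^j$. Therefore $\phi_t(Z)$ equals $t\Lambda Z$ plus terms of degree at least three, whose sum has $L_2$-norm at most $t^3\rho$. Applying (2.3) to $\phi_t$ gives
$$t\,{\rm tr}\,\Lambda\le C\sqrt k\,(r+t\|\Lambda\|_F+t^3\rho).$$
The choice $t=\rho^{-1/4}$ proves (2.4).

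Now let $\beta=\sqrt{\rho/k}$, and let $\Lambda$ be the element of $\mathcal L$ closest to $\beta\,{\rm Id}$ in Frobenius norm. Put $A={\rm Id}-\Lambda^\top/\beta$. The characterization of the closest point reads
$${\rm tr}(A\Lambda')\le{\rm tr}(A\Lambda)={\rm tr}\,\Lambda-\|\Lambda\|_F^2/\beta,\qquad\Lambda'\in\mathcal L.\tag{2.5}$$
Taking $\Lambda'=0$ and using (2.4), we find $\|\Lambda\|_F^2\le C\sqrt\rho\,(\|\Lambda\|_F+\sqrt\rho)$. Hence
$$\|\Lambda\|_F\le C\sqrt\rho,\qquad{\rm tr}\,\Lambda\le C\sqrt{k\rho}.$$
Next take $\Lambda'=\Lambda_\phi$, where $\phi(z)$ is a vertex of $T'$ that maximizes $(z,Ax)$. Then ${\rm tr}(A\Lambda')=w(AT')$, so (2.5) gives
$$w(AT')\le C\sqrt{k\rho}.\tag{2.6}$$

Since $\|\Lambda/\beta\|_F^2\le Ck$, at most $Ck$ singular values of $\Lambda/\beta$ exceed $1/2$. So at most $Ck$ singular values of $A$ are below $1/2$. Let $Q$ project onto the span of the right singular vectors of $A$ that belong to the other singular values. Then $\|Qx\|\le2\|Ax\|$ for all $x$. Sudakov's inequality and (2.6) yield
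$$H(\tfrac12\rho^{3/4},QT')\le H(\tfrac14\rho^{3/4},AT')\le Ck\rho^{-1/2}.$$
Finally, every point of $T\cap B(\rho)$ is within $2\le\frac12\rho^{3/4}$ of $T'$. □

**Lemma 2.6.** *Let $T$ be as in Theorem 2.1 and let $1\le k\le10M$. Suppose that $H_{\rm loc}(1,PT)\le k$ for every orthogonal projection $P$. Then there is an orthogonal projection $P$ with*
$$\dim\ker P\le CkL,\qquad PT\subset B(7\sqrt k),\qquad H(1,PT)\le Ck.$$

**Proof.** We first reduce the radius. Let $m=\lceil2k\rceil$ and $D=4\sqrt m\le7\sqrt k$. Among all subsets of the $a_j$, choose one that maximizes $v/D^{q}$. Here $q$ is its cardinality and $v$ is the $q$-dimensional volume of the parallelepiped it spans, with $v=1$ for the empty set. By maximality, every $a_j$ is within $D$ of the span $E$ of the chosen vectors. Also, each chosen vector is at distance at least $D$ from the span of the others.

Suppose that $q\ge2m$, and let $G$ be the Gram matrix of $2m$ chosen vectors. The diagonal entries of $G^{-1}$ are at most $D^{-2}$. Hence at least $m$ eigenvalues of $G$ are at least $D^2/2$. A coefficient vector of Euclidean length at most $(2m)^{-1/2}$ has $\ell_1$-norm at most 1. So $T$ contains an $m$-dimensional ball of radius $D/(2\sqrt m)=2$. Comparing volumes gives $k\ge m\log2$, a contradiction.

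Thus $\dim E\le6k$, and the projection $P_0$ onto $E^\perp$ satisfies $P_0T\subset B(7\sqrt k)$.

We now reduce the entropy. Put $\rho_0=7\sqrt k$, so that $H(\rho_0,P_0T)=0$. As long as $\rho_i>32$, apply Lemma 2.5 to $P_iT$ and $\rho_i$, inside the range of $P_i$. Call the resulting projection $Q_i$, and set
$$P_{i+1}=Q_iP_i,\qquad\rho_{i+1}=2\rho_i^{3/4}.$$
The intersection of $P_iT$ with any ball of radius $\rho_i$ lies in a translate of $2(P_iT\cap B(\rho_i))$. Therefore
$$H(\rho_{i+1},P_{i+1}T)\le H(\rho_i,P_iT)+Ck\rho_i^{-1/2}.$$
At every step $\rho_{i+1}\le2^{-1/4}\rho_i$, so the added terms sum to at most $Ck$. Moreover $\rho_{i+1}/16=(\rho_i/16)^{3/4}$ and $\rho_0\le C\sqrt M$, so the process stops after at most $CL$ steps.

The final projection $P$ thus has $\dim\ker P\le CkL$ and $H(32,PT)\le Ck$. Lemma 2.3(a) gives $H(1,PT)\le Ck+5k$. □

**Proof of Theorem 2.1.** The set $T$ has dimension at most $M$, so $H_{\rm loc}(\delta,T)\le M\log5$. We may therefore assume $k\le2M$. Rescale so that $4\delta=1$. By Lemma 2.3(b), Lemma 2.6 applies with $5k$ in place of $k$. For the resulting projection,
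$$w(T\cap B(r))\le r\sqrt{\dim\ker P}+w(PT\cap B(r)).$$
Apply Lemma 2.4 to $PT$, with $h=\log(2M)$, $\kappa=Ck$ and $D=7\sqrt{5k}$. Then $D^2h/\kappa\le C\log M$, and hence
$$w(PT\cap B(r))\le C\big\{\sqrt{\log M}+\sqrt k\,(r+L)\big\}.\qquad\square$$

In what follows, a *seminorm* is defined on a linear subspace and equals $+\infty$ outside it. For a seminorm $N$ and a vector $y$, put
$$d_N(y)=\sup_{\|g\|\le1}\{(y,g)-N(g)\},\qquad\Gamma(N)=\mathbf E\,d_N(\sigma_nZ)^2.$$
The function $d_N$ is the noise barrier of Bellec (2018). It is non-negative, convex and 1-Lipschitz. By homogeneity and (1.2),
$$(W,g)\le N(g)+d_N(W)\|g\|,\qquad\mathbf E\,d_N(W)^2\le\Gamma(N).\tag{2.7}$$
In the remaining proofs we rescale so that $\sigma_n=1$. Concentration around the median then shows that
$$\mathbf P(d_N(Z)\le b)\ge\tfrac12\quad\text{implies}\quad\Gamma(N)\le(b+1)^2.\tag{2.8}$$

**Proof of Theorem 2.2.** Let $\mathcal G$ be either class in (a), and let $T=\frac12(\mathcal G-\mathcal G)$. This is the symmetric convex hull of at most $M^2$ points. By Theorem 1.1 and Lemma 2.3(c), we may apply Theorem 2.1 with $\delta=32\bar R(\mathcal G)^{1/2}$ and $k=C\bar R(\mathcal G)$. For a large enough $c_1$, this gives
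$$w(T\cap B(r))\le r^2/2,\qquad\text{where } r^2=c_1\Delta(\mathcal G).$$
By Markov's inequality, $\sup_{x\in T\cap B(r)}(Z,x)\le r^2$ with probability at least $1/2$. On this event, $(Z,g)\le r^2I_T(g)+r\|g\|$ for all $g$, where $I_T$ is the norm with unit ball $T$. By (2.8),
$$\Gamma(r^2I_T)\le(r+1)^2\le C\Delta(\mathcal G).\tag{2.9}$$

We finish with the usual argument for convex penalties (see Bellec, Lecué and Tsybakov (2017)). For $g\in\mathcal G$, the optimality condition for $\hat g$ gives
$$\|\hat g-g_0\|^2+\|\hat g-g\|^2\le\|g-g_0\|^2+2(W,\hat g-g).$$
Apply (2.7) with $N=r^2I_T$. Since $I_T(\hat g-g)\le2$, the last term is at most $4r^2+d_N(W)^2+\|\hat g-g\|^2$. This proves (a).

For (b), take $\mathcal G=\mathcal G_t$, so that $I_T=I/t$. As $\Gamma(\lambda I)$ is non-increasing in $\lambda$, (2.9) gives
$$\Gamma(\lambda I)\le C\Delta(\mathcal G_t)\qquad\text{for }\lambda\ge c_1\Delta(\mathcal G_t)/t.\tag{2.10}$$
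The optimality condition for (1.1) gives
$$\|\hat g_\lambda-g_0\|^2+\|\hat g_\lambda-g\|^2\le\|g-g_0\|^2+2(W,\hat g_\lambda-g)+2\lambda I(g)-2\lambda I(\hat g_\lambda).$$
By (2.7) and the triangle inequality for $I$,
$$\|\hat g_\lambda-g_0\|^2\le\|g-g_0\|^2+4\lambda I(g)+d_{\lambda I}(W)^2.$$
Take expectations and use (2.10). □

## 3. Examples

### 3.1. Penalty on the smoothing parameter

The value of $\lambda$ in Theorem 2.2 depends on the radius $t$. For Sobolev norms, van de Geer (2001) removes such a dependence by penalizing the smoothing parameter. The next lemma does so for any family of seminorms. It is a model selection bound of a familiar type (compare Massart and Meynet (2011)). Penalized estimators are assumed to exist.

**Lemma 3.1.** *Assume (1.2). Let $N_m$ be countably many seminorms. Let $D_m\ge1$ satisfy $\Gamma(N_m)\le\sigma_n^2D_m$ and $\sum_me^{-D_m}\le1$. Suppose that $\hat g$ minimizes $\|Y-g\|^2+{\rm pen}^2(g)$ over a class $\mathcal G$, where*
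$${\rm pen}^2(g)\ge\min_m\{8N_m(g)+c_0\sigma_n^2D_m\}$$
*and $c_0$ is a suitable universal constant. Then*
$$\mathbf E\|\hat g-g_0\|^2\le2\inf_{g\in\mathcal G}\{\|g-g_0\|^2+{\rm pen}^2(g)\}+C\sigma_n^2.$$

**Proof.** Fix $g_*\in\mathcal G$. Let $g_m$ minimize $q_m(g)=\|g-g_*\|^2/64+N_m(g)$ over $\mathbf R^n$, and let $e_m$ be a unit vector parallel to $g_m-g_*$. Put
$$\eta_m=2d_{N_m}(W)+|(W,e_m)|.$$
For any $g$ with $q=q_m(g)<\infty$, both $g$ and $g_m$ are within $8\sqrt q$ of $g_*$, and $N_m(g-g_m)\le2q$. Applying (2.7) to $g-g_m$, we obtain
$$(W,g-g_*)\le2q+8\sqrt q\,\eta_m\le4q+8\eta_m^2.$$
Use this with $g=\hat g$, and with the index $m$ that attains the minimum in the condition on ${\rm pen}^2(\hat g)$. Comparing the criterion at $\hat g$ and at $g_*$ gives
$$\|\hat g-g_0\|^2\le\|g_*-g_0\|^2+{\rm pen}^2(g_*)+\tfrac18\|\hat g-g_*\|^2+\sup_m(16\eta_m^2-c_0D_m)_+.$$
The third term is at most $\frac14\|\hat g-g_0\|^2+\frac14\|g_*-g_0\|^2$.

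The last term is convex in $W$, so to bound its mean we may take $W=Z$. Then $\eta_m$ is 3-Lipschitz with mean at most $3\sqrt{D_m}$. Hence
$$\mathbf P(\eta_m^2>54D_m+36u)\le e^{-D_m-u}.$$
With $c_0=864$, a union bound shows that the last term has mean at most 576. □

For $j=1,2,\dots$, let $\lambda_j$ be the smallest $\lambda\ge0$ with $\Gamma(\lambda I)\le j\sigma_n^2$. It exists because $\Gamma(\lambda I)$ is continuous in $\lambda$ and tends to zero. On the span of the $\psi_j$, take
$${\rm pen}^2(g)=\min_{j\ge1}\{8\lambda_jI(g)+c_0j\sigma_n^2\}.\tag{3.1}$$
The resulting estimator selects one of at most $\min(n,M)$ Lasso fits. No entropy or minimax risk has to be calculated, since $\Gamma(\lambda I)$ can be found by simulation.

**Corollary 3.2.** *Under (1.2), the estimator with penalty (3.1) satisfies, for every design and every $g_0$,*
$$\mathbf E\|\hat g-g_0\|^2\le\inf_{t>0}\Big\{2\min_{g\in\mathcal G_t}\|g-g_0\|^2+C\Delta(\mathcal G_t)\Big\}.$$

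**Proof.** By (2.10), there is a $j\le C\Delta(\mathcal G_t)$ with $\lambda_j\le c_1\Delta(\mathcal G_t)/t$. So ${\rm pen}^2\le C\Delta(\mathcal G_t)$ on $\mathcal G_t$. Apply Lemma 3.1 with $N_j=\lambda_jI$ and $D_j=j$. □

### 3.2. Other atomic penalties

Suppose that a compact symmetric convex set $T$ satisfies $T'\subset T\subset2T'$, where $T'$ is the symmetric convex hull of $M$ points. Then
$$H_{\rm loc}(\delta,T')\le H_{\rm loc}(\delta,T),\qquad w(T\cap B(r))\le2w(T'\cap B(r)).$$
So (2.1) holds for $T$. Theorem 2.2 and Corollary 3.2 then hold for the norm with unit ball $T$, with the same proofs. Here are three cases, each with an arbitrary design.

* For the group Lasso with $q$ groups of size at most $d$, a $\frac12$-net of each unit sphere gives $M\le q5^d$.
* For the nuclear norm of a $p\times p$ matrix observed through linear measurements, two $\frac14$-nets give $M\le9^{2p}$.
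* For networks with one hidden layer of threshold units on $\mathbf R^d$, penalized by the $\ell_1$-norm of the outer weights, Sauer's lemma gives $M\le(n+1)^{d+1}$.

On balls whose minimax risk is at least $\sigma^2\log M/n$, the ratio to the minimax risk is therefore at most of order $\log(2+d+\log q)$, $\log(2+p)$ and $\log(2+d\log n)$, respectively.

### 3.3. Penalty on the number of derivatives

Let the design points be arbitrary points of $[0,1]$. For integers $s\ge1$, let $I_s^2(g)=\int_0^1|g^{(s)}|^2$, and put
$$v_s(g)=I_s(g)^{\frac2{2s+1}}\,\sigma_n^{\frac{4s}{2s+1}}.$$
Van de Geer (2001) selects $s\le s_{\max}$ by a penalty whose constant grows like $s_{\max}^3$. She suggests that the resulting loss in rate is inherent in the estimation method. Lemma 3.1 shows that it is not.

**Corollary 3.3.** *Assume (1.2), and let*
$${\rm pen}^2(g)=c_2\min_{s\ge1}\{v_s(g)+s\sigma_n^2\},\tag{3.2}$$
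*with a suitable universal constant $c_2$. Then, for every design in $[0,1]$,*
$$\mathbf E\|\hat g-g_0\|^2\le C\min_{s\ge1}\{v_s(g_0)+s\sigma_n^2\}.$$

**Proof.** Divide $[0,1]$ into $p$ equal intervals. Let $P$ project $\mathbf R^n$ onto the piecewise polynomials of degree less than $s$, a space of dimension at most $sp$. By Taylor's formula, $g$ is such a piecewise polynomial plus a remainder $Ag^{(s)}$. The operator $A:L_2[0,1]\to(\mathbf R^n,\|\cdot\|)$ has Hilbert–Schmidt norm at most
$$b=\frac{p^{1/2-s}}{(s-1)!}\le e^s(sp)^{1/2-s}.$$
We have
$$(Z,g)\le\|PZ\|\,\|g\|+\|A^*(Z-PZ)\|_{L_2}\,I_s(g).$$
By Markov's inequality, with probability at least $1/2$ the two random factors are at most $2\sqrt{sp}$ and $2b$, respectively. Let $N_{s,p}$ be $2b$ times the infimum of $I_s$ over functions with given values at the design points. By (2.8), Lemma 3.1 applies with $D_{s,p}=9sp$.

Given $g$ and $s$, take the least $p\ge1$ with $sp\ge e\,v_s(g)$. Then $bI_s(g)\le sp\le s+e\,v_s(g)$. So (3.2) satisfies the condition of Lemma 3.1 when $c_2$ is large enough. Take $g=g_0$ in its conclusion. □

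The penalty (3.15) of van de Geer (2001) equals
$$\min_{s\le s_{\max}}\gamma_s\,(\lambda_0^2/\sigma^2)^{\frac{2s}{2s+1}}\,v_s(g),\qquad1\le\gamma_s\le2.$$
Let $\lambda_0^2$ be a large universal multiple of $\sigma^2$. Adding the constant $c_2s_{\max}\sigma_n^2$ leaves the estimator unchanged, and gives a penalty that dominates (3.2). The risk of that estimator is then at most $C\{\min_{s\le s_{\max}}v_s(g_0)+s_{\max}\sigma_n^2\}$. For $s_{\max}=\lceil\log n\rceil$, this has the usual order $n^{-2s/(2s+1)}$ on each fixed Sobolev ball.

### 3.4. Designs that attain the bound

Both terms of (2.2) are necessary, even when the $\psi_j$ are normalized and $\lambda$ is chosen with knowledge of $g_0$.

**Theorem 3.4.** *There is a universal $M_0$ with the following property. Let the errors be independent $N(0,\sigma^2)$, let $M\ge M_0$, and let there be $n\ge M$ distinct design points. For each integer $1\le k\le\sqrt M$, there are functions $\psi_1,\dots,\psi_M$ of equal norm and a $g_0\in\mathcal G_1$ such that $R(\mathcal G_1)\le Ck\sigma_n^2$, while with probability at least $1/4$,*
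$$\inf_{\lambda\ge0}\|\hat g_\lambda-g_0\|^2\ge c\sigma_n^2\big(k\log\log M+\sqrt{k\log M}\big).\tag{3.3}$$

The least squares estimator over any $\mathcal G_t$ equals $\hat g_\lambda$ for some $\lambda\ge0$, so it is covered as well. Combining (3.3) with Theorem 2.2 shows that $\bar R(\mathcal G_1)$ is of exact order $k\sigma_n^2$ in these examples.

The second construction below is a version of the critical summation operator on a tree, studied by Lifshits (2012). The selection of a subtree by a stopping rule is his idea.

**Proof.** We start with a reduction. Suppose that we have vectors of common norm $D$, with symmetric convex hull $T$, and a number $0<b\le D^2$ such that
$$\mathbf P\big(\text{some }x\in T\text{ has }(Z,x)\ge b\text{ and }\|x\|^2\le b\big)\ge\tfrac12.\tag{3.4}$$
Add $q=\lceil D^2/b\rceil$ vectors of norm $D$, orthogonal to $T$ and to each other, and let $g_0$ be their average. Then $R(\mathcal G_1)\le R(T)+q$. The Lasso problem separates into two independent blocks.

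First let $\lambda<b/2$, and let $\hat x$ be the fit in the span of $T$, where the true value is zero. The optimality condition gives $(Z-\hat x,x)\le\lambda$ for all $x\in T$. On the event in (3.4), it follows that $\|\hat x\|^2\ge b/4$.

Now let $\lambda\ge b/2$. In the added block the true coordinates equal $D/q$, and the fit is soft thresholding at level $\lambda/D\ge D/(2q)$. Each coordinate with non-positive noise therefore has error at least $D/(2q)$. With probability at least $1/2$, at least half of the coordinates are of this kind. The squared error is then at least $D^2/(8q)\ge b/16$.

Neither event depends on $\lambda$. So the infimum in (3.3) is at least $b/16$ with probability at least $1/4$. It remains to construct $T$. In both constructions, the number of vectors and the dimension are at most $M$ when $M$ is large. We repeat vectors to obtain exactly $M$.

*The case $k\le\log M/L^2$.* Here $\sqrt{k\log M}\ge kL$. Put $b=c\sqrt{k\log M}$ with a small $c$, so that $b\ge k$ for large $M$. For orthonormal $e_0,e_1,\dots$, take the vectors
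$$\sqrt k\,e_j\pm\sqrt b\,e_0,\qquad1\le j\le M/4.$$
Then $D^2=k+b$ and $q\le2$. The set $T$ contains each $\sqrt k\,e_j$, and choosing $j$ to maximize $(Z,e_j)$ gives (3.4). Since $T$ lies within $\sqrt k$ of a line, $R(T)\le k+1$.

*The case $k>\log M/L^2$.* Here $kL\ge\sqrt{k\log M}$. Let $J$ be the largest integer with $4^{J+1}\le\log_2M$. For large $M$ we have $cL\le J\le k$.

Take $k$ rooted trees with levels $0,\dots,J$, in which each node at level $i-1$ has $2^{4^i}$ children. There are at most $kM^{1/3}$ leaves. Attach orthonormal vectors $e_v$ to the nodes $v$ other than the roots. For a leaf $u$, let $u_i$ be its ancestor at level $i$, with $u_J=u$, and put
$$a_u=k\sum_{i=1}^J2^{-i}e_{u_i}.$$
These vectors have a common norm, with $k^2/4\le D^2\le k^2/3$. Let $T$ be their symmetric convex hull.

To verify (3.4), descend each tree by always moving to the child $v$ with the largest $(Z,e_v)$. Let $x$ be the average of the $k$ vectors $a_u$ so obtained. Then $\|x\|^2\le k/3$. The maxima met on the way are independent. The one at level $i$ has mean at least $c2^i$ and variance at most 1. So $(Z,x)$ has variance at most $k/3$ and mean at least $2b$, where $b=c'kJ$ for a universal $c'\le1/4$.

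For large $M$ we have $k\le b\le D^2$. Chebyshev's inequality now gives (3.4), and $q\le k$.

It remains to show that $R(T)\le Ck$. Let $x=\sum_u\alpha_ua_u$ with $\sum_u|\alpha_u|\le1$. Let $\mu(v)$ be the sum of $|\alpha_u|$ over the leaves at or below $v$, and let $i(v)$ be the level of $v$. Define
$$A=\{v:\ i(v)\ge1,\ \mu(v)\ge4^{i(v)}/k\}.$$
With each node, $A$ contains all its non-root ancestors. The nodes of $A$ with no child in $A$ have disjoint sets of leaves. Summing along the paths to these nodes gives
$$\sum_{v\in A}4^{i(v)}\le\tfrac43k.\tag{3.5}$$

Next consider a non-root node $v\notin A$ whose parent is a root or belongs to $A$. The coordinates of $x$ at and below $v$ have sum of squares at most
$$\mu(v)^2\sum_{i\ge i(v)}k^24^{-i}\le\tfrac43k\,\mu(v).$$
These nodes also have disjoint sets of leaves. Hence the squared distance from $x$ to the span of $\{e_v:v\in A\}$ is at most $4k/3$.

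By (3.5), $|A|\le k/3$. We can encode $A$ by a depth-first traversal. Each $v\in A$ takes one flag bit and $4^{i(v)}$ bits to identify it among its siblings. Each root and each $v\in A$ takes one more bit to end its list of children. This prefix code has length at most $3k$, so there are at most $8^k$ possible sets $A$.

Apply Lemma 3.1 to the union of the corresponding subspaces. Take $N_A=0$ on the subspace belonging to $A$, $D_A=3k$, and a constant penalty. This gives an estimator with risk at most $Ck$ on $T$. □

The trees also determine the right logarithm in the setting of Milman and Szarek (2000). Consider a symmetric convex hull of $e^\kappa$ points that can be covered by $e^\kappa$ unit balls, with $\kappa\ge3$. Theorem 2.1 bounds the width of its intersection with $B(1)$ by $C\sqrt\kappa\log\kappa$.

Conversely, take $k=4^J$ in the tree construction, so that there are at most $e^{Ck}$ leaves. The coordinates of any $x\in T$ have $\ell_1$-norm at most $k$. Keep those in $A$ and round them toward zero to integers. This shows that $H(\sqrt{2k},T)\le Ck$. On the other hand, $w(T\cap B(\sqrt k))\ge ckJ$. After rescaling, the order $\sqrt\kappa\log\kappa$ is attained.

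## 4. Conclusion

For the $\ell_1$ penalty, the entropy integral can be replaced by the entropy at one scale, at the price stated in Theorem 2.1. That same entropy governs the minimax risk. The Lasso can therefore be compared with all other estimators on a design for which neither risk is known. Theorems 2.2 and 3.4 determine the worst outcome of this comparison up to constants, for minimax risks of order between $\sigma^2/n$ and $\sigma^2\sqrt M/n$.

The comparison concerns maximal prediction risks over $\ell_1$-balls. It does not give the fast rate for sparse coefficient vectors of unbounded size, where conditions on the design remain necessary for the Lasso (Zhang, Wainwright and Jordan (2017), Bellec (2018)). The lower bound is proved for $n\ge M$. The penalized estimators require a value of $\sigma$ for which (1.2) holds, whereas the constrained estimator does not. We have not optimized the constants.

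Theorem 3.4 shows that no rule for choosing $\lambda$ can remove the factor $\log\log M$. We do not know whether some other polynomial time estimator is minimax up to a constant on every $\ell_1$-ball.

## References

Bellec, P.C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230

Bellec, P.C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* **25**, 3016-3040

Bellec, P.C., Lecué, G. and Tsybakov, A.B. (2017). Towards the study of least squares estimators with convex penalty. arXiv:1701.09120

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181-237

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97**, 113-150

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340-2381

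Dalalyan, A.S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552-581

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin

Lifshits, M.A. (2012). Bounds for entropy numbers for some critical operators. *Trans. Amer. Math. Soc.* **364**, 1797-1813

Massart, P. and Meynet, C. (2011). The Lasso as an $\ell_1$-ball model selection procedure. *Electron. J. Statist.* **5**, 669-687

Milman, V.D. and Szarek, S.J. (2000). A geometric lemma and duality of entropy numbers. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1745**, 191-222. Springer, Berlin

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69**, 1244-1260

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exp. V. École Polytechnique, Palaiseau

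Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press

Raskutti, G., Wainwright, M.J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976-6994

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* **58**, 267-288

van de Geer, S. (2001). Least squares estimation with complexity penalties. *Math. Methods Statist.* **10**, 355-374

van de Geer, S. and Lederer, J. (2013). The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* **9**, 303-316

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* **41**, 2149-2175

Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11**, 752-799
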